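\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\fT}{f_{\mathrm T}}
\newcommand{\fC}{f_{\mathrm C}}

\begin{document}

\title{The Optimal Exponent for One-sided Inference on Boundary Averages in
Monotone Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lower confidence intervals (CIs) for an average of treatment effects,
with known Lipschitz weights, along the boundary of a sharp regression
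discontinuity design. There are $d\ge2$ running variables, and treatment goes to
units for which a positively weighted sum of $k$ of them is below a cutoff.
Coverage must hold in finite samples for all monotone regression functions with
values in $[0,1]$, all errors with variance at most one, and all distributions
of the running variables. We show that the optimal excess length at smooth
models is $n^{-\gamma}$, where
\[
\gamma=\min\Big\{\frac13,\ \frac{2}{k+3},\ \frac{2(d+7)}{(d+3)(d+5)}\Big\}.
\]
The lower bound holds at every nondegenerate model with bounded outcomes and
slopes bounded away from zero. It is attained when the regression functions and
a positive design density are twice differentiable and the errors have light
tails. The bounds match up to a constant, except that a power of $\log n$
remains when $d\ge4$ and $k\in\{d-2,d-1\}$. CIs that are valid conditionally on
the running variables have optimal exponent $\min\{1/3,1/d\}$, and so lose a
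power of $n$ whenever $d\ge4$. For $d\ge6$, a known Lipschitz bound raises the
exponent to $2/(d+1)$. Coverage over all monotone functions, which costs only a
constant factor at a single boundary point, then costs a power of $n$.
\end{abstract}

\newpage
\section{Introduction}

In a sharp regression discontinuity design (RDD) that treats the units with low
scores, monotonicity signs the bias of a simple comparison across the cutoff.
\citet{kk20a} use this to construct a one-sided confidence interval (CI) for the
effect at a boundary point, with one or several running variables. Their CI has
two attractive features. It is valid conditionally on the running variables, so
nothing is assumed about their distribution. Also, under full monotonicity its
length stays bounded as the Lipschitz constant $C$ used for coverage tends to
infinity (their Lemma 4.1), so the researcher can drop the smoothness bound at
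little cost. They close by proposing to carry the approach over to weighted
averages of effects along the boundary.

We determine how short a one-sided CI for such an average can be. We require
coverage over all bounded monotone functions and all distributions of the
running variables, and we measure length at smooth models. For $d\le3$ running
variables, the conditional approach attains the optimal rate $n^{-1/3}$. For
$d\ge4$ it attains $n^{-1/d}$, which can be improved by a power of $n$. The
optimal exponent is
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac13,\ \frac{2}{k+3},\ \frac{2(d+7)}{(d+3)(d+5)}\Big\},
\end{equation}
where $k$ is the number of variables that enter the linear assignment rule.
Theorem~\ref{thm:lower} gives the lower bound at each nondegenerate model with
bounded outcomes. Theorem~\ref{thm:upper} attains it over twice differentiable
models, up to a constant or, when $d\ge4$ and $k\in\{d-2,d-1\}$, up to a power
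of $\log n$. Theorem~\ref{thm:lip} shows that for $d\ge6$ a known Lipschitz
bound gives the strictly larger exponent $2/(d+1)$. Table~\ref{tab} lists some
values.

\begin{table}[t]
\centering
\begin{tabular}{c|c|ccc|c}
\hline
 & Conditional & \multicolumn{3}{c|}{Monotonicity only} & Known\\
$d$ & coverage & $k=d$ & $k=d-1$ & $k\le d-2$ & Lipschitz bound\\
\hline
3 & $1/3$ & $1/3$ & $1/3$ & $1/3$ & \\
4 & $1/4$ & $2/7$ & $1/3$ & $1/3$ & \\
5 & $1/5$ & $1/4$ & $2/7$ & $3/10$ & \\
6 & $1/6$ & $2/9$ & $1/4$ & $26/99$ & $2/7$\\
8 & $1/8$ & $2/11$ & $1/5$ & $30/143$ & $2/9$\\
\hline
\end{tabular}
\caption{Optimal exponents. The last column is treated for $d\ge6$ only.}
\label{tab}
\end{table}

Values of $d$ above three do not require many scores. The case $k=1$ is an
ordinary RDD with $d-1$ covariates in which the mean outcome is monotone, such
as earlier grades. The parameter is then the effect at the cutoff for a target
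distribution of covariates, and coverage is robust to arbitrary sorting on them.

The gain over conditional inference comes from pairs of nearby observations. At
a resolution finer than $n^{-1/d}$ most cells along the boundary are empty, and
a conditional procedure must assume the worst about each of them. The number of
cells that contain two observations, however, tests whether the empty cells are
empty by chance. What escapes this test is fine sorting that is aligned with
fine variation in the regression function. The exponent \eqref{eq:gamma}
measures how much variation of this kind a monotone function can conceal.

The closest work is \citet{kk20a}. The companion paper \citet{kk20b}, like
\citet{a15}, concerns a regression function at a point, and \citet{dms24}
construct bands for multivariate monotone functions. Evaluating length over a
small class while requiring coverage over a large one follows \citet{cl04} and
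\citet{ak18}. \citet{iw19} give conditional inference on boundary averages under
a second derivative bound, and \citet{ak21} find a rate barrier like our
$n^{-1/d}$ for conditional inference on average treatment effects. We know of no
earlier optimal rates for the problem studied here.

Several of our tools have precedents. Removing bias with a second order
$U$-statistic is due to \citet{r08}, and our lower bounds perturb the design and
the regression function jointly, as in \citet{r09}. Those papers work in
smoothness classes for the nuisance functions, whereas our coverage class has
none. \citet{rv06} and \citet{lmr20} use quadratic statistics to assess a pilot
estimate, and \citet{is03} describe the mixture method for lower bounds.
Checking a distribution on grids of all scales is used for the Wasserstein
distance by \citet{d11} and \citet{dr23}, and Theorem~\ref{thm:lip} is close to
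their arguments. The new work lies in replacing Lipschitz functions by monotone
ones. It produces the dependence on $k$ and the third term of \eqref{eq:gamma},
which comes from a least favorable family with two different length scales.

Section~\ref{sec:setting} gives the setting. Section~\ref{sec:lower} states the
lower bounds, and Section~\ref{sec:upper} constructs the CIs.
Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Setting}\label{sec:setting}

The data are $n$ independent copies of $(y,x)$, where $y\in\mathbb R$,
$x\in\mathcal X=[-1,1]^d$ and $d\ge2$. A unit is treated if $\lambda'x<0$. The
known vector $\lambda$ has nonnegative entries that sum to one. Exactly $k$
entries are positive, and we order the variables so that the first $\ell=d-k$
entries are zero. The conditional mean of $y$ is $\fT(x)$ for treated units and
$\fC(x)$ for the others. The parameter is
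\[
\theta=\int_{\{\lambda'x=0\}}\big(\fT(x)-\fC(x)\big)\,\nu(x)\,dx ,
\]
where the integral is with respect to surface measure, and $\nu$ is a known
Lipschitz probability density on the boundary with compact support in the
interior of $\mathcal X$.

\subsection{Function space}

A model $P$ specifies the law of $x$, the two regression functions, and the law
of $y$ given each $x$. Let $\mathcal P$ be the set of models that satisfy the
following assumption.

\begin{assumption}\label{as}
The functions $\fT$ and $\fC$ are continuous on their closed sides of the
boundary, take values in $[0,1]$, and are nondecreasing in the coordinatewise
order. Moreover, $\sigma^2(x)=\Var(y\mid x)\le1$.
\end{assumption}

No modulus of continuity is imposed, and the law of $x$ is arbitrary. Fix
$0<\alpha<\beta<1$. A CI $[\hat c,\infty)$ is \emph{honest} if
$P(\hat c\le\theta)\ge1-\alpha$ for every $P\in\mathcal P$. It is
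\emph{conditionally honest} if this holds given each value of $(x_1,\dots,x_n)$,
which is the type of coverage in \citet{kk20a}. As in \citet{ak18}, we measure
performance by the $\beta$-quantile of $\theta-\hat c$ under $P$, written
$\len(\hat c;P)$.

\begin{definition}
The \emph{smooth class} $\mathcal S(L)\subset\mathcal P$ consists of the models
in which $x$ has a density $g\ge1/L$, the regression function and $g$ have
derivatives of orders $0,1,2$ bounded by $L$ on each side of the boundary, and
$E[e^{|y|}\mid x]\le L$.

A model in $\mathcal P$ is \emph{nondegenerate} if $y\in[0,1]$ and, for some
$c_0>0$, $x$ has a density between $c_0$ and $1/c_0$, $\sigma^2(x)\ge c_0$, and
$\fT(x)-c_0\sum_jx_j$ is nondecreasing.
\end{definition}

For example, take uniform $x$ and a binary outcome whose success probability is
linear, has positive slopes and stays inside $(0,1)$. This model is both smooth
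and nondegenerate. The smooth class also allows Gaussian errors.

\subsection{Grids and statistics}\label{sec:grids}

This subsection is needed only for constructing CIs. Throughout, $K$ and $c$ are
large and small positive constants that may change from line to line and do not
depend on $n$. In the upper bounds they do not depend on $P$ either.

The map $(y,x)\mapsto(1-y,-x)$ exchanges the two sides of the boundary. By a
partition of unity and the Bonferroni inequality, it is therefore enough to
bound $\int\fT\,\nu$ from below, with arbitrarily small error probabilities,
when $\nu\ge0$ is Lipschitz and has small support. Put $m=d-1$. Near a boundary
point $z_0$, use coordinates $(s,w)\in\mathbb R\times\mathbb R^m$ given by
\[
x=z_0+\delta_0\Big\{s(1,\dots,1)+
\Big(\lambda_dw_1,\dots,\lambda_dw_m,-\sum_{j\le m}\lambda_jw_j\Big)\Big\}.
\]
Then $\lambda'x=\delta_0s$. With $\delta_0$ small, we may assume that $\nu$
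vanishes outside $W=[0,1)^m$ and that $[-4,0]\times W$ lies in $\mathcal X$.
Write $f$ for $\fT$, and express $\nu$ and $g$ as densities in the new
coordinates. Monotonicity gives
\begin{equation}\label{eq:mono}
f(s,w)\le f(s',w')\ \text{ if }\ s'-s\ge|w-w'|_\infty,
\qquad f\text{ is nondecreasing in }w_1,\dots,w_\ell .
\end{equation}
The function $F(t)=\int\nu(w)f(-t,w)\,dw$ is nonincreasing. The target is now
$F(0)$, and $0$ is always a valid lower bound.

We spend half of the sample on pilot estimates $\hat f$ and $\hat g$ on
$[-4,0]\times W$. For all data, they satisfy $0\le\hat f\le1$ and
$1/K\le\hat g\le K$, and $\hat f$ is $K$-Lipschitz. Uniformly over
$\mathcal S(L)$, with probability tending to one,
\begin{equation}\label{eq:pilot}
\|\hat f-f\|_\infty+\|\hat g-g\|_\infty\le K(\log n/n)^{2/(d+4)}=o(\xi),
\qquad \xi:=n^{-2/(d+4)}\log n .
\end{equation}
This is the standard uniform rate for two derivatives \citep{s82}. Piecewise
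linear estimates on cubes of side of order $(\log n/n)^{1/(d+4)}$ attain it, by
Taylor's theorem and Bernstein's inequality. The side conditions are enforced by
truncating, and by replacing the regression estimate $\tilde f$ with
$\inf_{x'}\{\tilde f(x')+K|x-x'|\}$. Neither step increases the error. From now
on, in the upper bounds, we condition on the pilots and let $n$ be the size of
the other half. Put
\[
r=f-\hat f,\qquad u_t(w)=\nu(w)\,r(-t,w),\qquad
F^\circ=\int\nu(w)\hat f(0,w)\,dw ,
\]
with $u_t=0$ outside $W$.

A dyadic number is an integer power of $2$. Fix $m_1\le m$. For dyadic
$t\le b,b'\le1$, the \emph{grid} $(t;b,b')$ divides $W$ into boxes $Q$ with side
$b$ in the first $m_1$ coordinates and side $b'$ in the others. Below each box
lies the cell $Q^*=[-3t,-2t)\times Q$. Observation $i$ defines two step
functions on $W$,
\[
X_i=\sum_Q\frac{1\{x_i\in Q^*\}}{t\,|Q|\,\hat g(x_i)}\,1_Q,
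\qquad R_i=\big(y_i-\hat f(x_i)\big)X_i ,
\]
with means $\rho=EX_i$ and $\psi=ER_i$. Perfect pilots give $\rho=1$ and
$\psi=0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and
let $U[V,V']=\{n(n-1)\}^{-1}\sum_{i\ne j}\langle V_i,V'_j\rangle$. The
statistics
\[
\hat D=U[X-1,X-1],\qquad \hat M=\hat D+U[R,R]
\]
are unbiased for $D=\|\rho-1\|^2$ and $M=D+\|\psi\|^2$. Their noise level is
\[
\tau=\tau(t;b,b')=\big(nt\,|Q|^{1/2}\big)^{-1}.
\]
Finally, the weighted average of residuals at depth $t$ is
\[
S_t=\frac1n\sum_{i=1}^n
\frac{\nu(w_i)\,(y_i-\hat f(x_i))}{t\,\hat g(x_i)}\,
1\{x_i\in[-3t,-2t)\times W\}.
\]

\section{Lower Bounds}\label{sec:lower}

We first record what can be achieved conditionally on the running variables.

\begin{prop}\label{prop:cond}
Let $\gamma_0=\min\{1/3,1/d\}$. For each nondegenerate $P_0$ there is $c>0$ such
that, for large $n$, every conditionally honest CI has
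$\len(\hat c;P_0)\ge cn^{-\gamma_0}$. For each $L$, there is a conditionally
honest CI with $\sup_{P\in\mathcal S(L)}\len(\hat c;P)\le Kn^{-\gamma_0}$ for
large $n$.
\end{prop}

The bound $n^{-1/d}$ is proved by changing $\fT$ only where there are no
observations. It therefore also holds with Gaussian errors, and under a
Lipschitz bound that the true function satisfies with slack.

A rough calculation indicates how much better an honest CI might do. About
$n^2h^{d+1}$ pairs of observations lie within distance $h$ of each other and of
the boundary. A distortion of the design density at scale $h$ is thus invisible
if its mean square is below $\tau=(n^2h^{d+1})^{-1/2}$. If the regression
function has mean square variation $v$ at that scale, the distortion can create
a bias of $\sqrt{v\tau}$. The critical scale solves $v\tau=h^2$, and there are
three cases.

A Lipschitz function has $v\asymp h^2$, which gives $h=n^{-2/(d+1)}$.

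If all variables enter the rule, distinct boundary points are not ordered. A
monotone function can then have spikes of constant height on a fraction $h$ of
the boundary. Here $v\asymp h$ and $h=n^{-2/(d+3)}$.

If several variables do not enter the rule, the function is monotone along the
boundary in those directions. The worst case is then a staircase with steps of
height and width $a$, whose orientation changes randomly from place to place.
The outcomes reveal it only if $a$ exceeds $n^{-2/(d+5)}$ in order. Here
$v\asymp ah$, which gives $h=a^{(d+7)/(d+3)}$.

\begin{theorem}\label{thm:lower}
Let $\gamma$ be given by \eqref{eq:gamma}. For each nondegenerate $P_0$ there is
$c>0$ such that, for large $n$, every honest CI satisfies
\[
\len(\hat c;P_0)\ge c\,n^{-\gamma}.
\]
This remains true if coverage is required only over the models in $\mathcal P$
with $y\in[0,1]$ and with a design density within a factor of two of that of
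$P_0$.
\end{theorem}

The bound holds at each such $P_0$, so it also applies to a CI designed for that
one model.

\section{One-sided CIs Attaining the Exponent}\label{sec:upper}

For $d\le3$ we have $\gamma=1/3$, and Proposition~\ref{prop:cond} provides the
CI. Let $d\ge4$, and let $h$ and $a$ be $n^{-\gamma}$ and $n^{-2/(d+5)}$ rounded
up to dyadic numbers. Each procedure below runs some checks. If a check fails,
or if $n$ is below a fixed threshold, it reports the trivial bound $0$ for
$F(0)$. The constant $p$ is chosen small, and then the constant $\Lambda_0$ is
chosen large.

\begin{procedure}[$k=d$]\label{p1}
Use the cubic grid $(h;h,h)$, and check that $\hat D\le h/p^2$. Let $\bar\nu$ be
the step function of the box averages of $\nu$, and let $Y_i=y_i\bar\nu X_i$.
Report
\[
\frac2n\sum_{i=1}^n\langle Y_i,1\rangle-U[Y,X]-\Lambda_0h .
\]
\end{procedure}

The idea is that $2\rho-\rho^2\le1$. After the correction by pairs, an error in
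$\hat g$ can only lower the mean of the estimator.

\begin{procedure}[$k\le d-2$]\label{p2}
Let $m_1=\min\{\ell,3\}$. Check that $\hat M(a;a,a)\le a^2/p^2$ and that
\[
\hat D(h;2^jh,h)\le p^{-2}(j+1)^4\,\tau(h;2^jh,h)+\xi^2,
\qquad 0\le j\le\log_2(1/h).
\]
Report $F^\circ+\min\{S_h,a\}-\Lambda h$, where $\Lambda=\Lambda_0$ if
$\ell\ge3$ and $\Lambda=\Lambda_0(\log n)^3$ if $\ell=2$.
\end{procedure}

The first check limits how far $f$ can fall below $\hat f$. Monotonicity along
the boundary turns this single check at scale $a$ into a bound on the variation
of $f$ at every finer scale. The other checks limit the sorting at each scale.

\begin{procedure}[$k=d-1$]\label{p3}
Let $m_1=1$ and $\Lambda=(\log n)^{15}$. On every grid $(t;b,b')$ with $t\ge h$,
check that $\hat M\le(\log n)^8\tau+\xi^2$. Report
\[
F^\circ+\min_t\{S_t+\Lambda t\}-2\Lambda h ,
\]
where the minimum is over dyadic $t\in[h,1]$.
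\end{procedure}

\begin{theorem}\label{thm:upper}
For each $L$ there are CIs, honest for every $n$, such that for large $n$
\[
\sup_{P\in\mathcal S(L)}\len(\hat c;P)\le
\begin{cases}
Kn^{-\gamma}&\text{if }d\le3,\ k=d,\text{ or }k\le d-3,\\
Kn^{-\gamma}(\log n)^{15}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The constant $L$ directs power, like the smaller Lipschitz constant $C'$ in
\citet{kk20a}. Coverage holds whether or not the true model lies in
$\mathcal S(L)$.

The last result measures what is lost by not imposing a Lipschitz bound.

\begin{theorem}\label{thm:lip}
Let $d\ge6$ and $C<\infty$. Require coverage only over the models in
$\mathcal P$ whose regression functions are $C$-Lipschitz. At each nondegenerate
$P_0$ with Lipschitz constants below $C$, every such CI has
$\len(\hat c;P_0)\ge cn^{-2/(d+1)}$ for large $n$. For each $L$, some such CI
has $\sup_{P\in\mathcal S(L)}\len(\hat c;P)\le Kn^{-2/(d+1)}$ for large $n$.
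\end{theorem}

Since $(d+1)(d+7)<(d+3)(d+5)$, we have $\gamma<2/(d+1)$. For $d\ge6$, passing
from a finite $C$ to $C=\infty$ therefore costs a power of $n$ for every $k$.

\begin{remark}[Common assignment rules]
Appendix C of \citet{kk20a} groups applications into ``OR'' rules, ``AND''
rules, and rules based on a weighted average of all scores. The last is the case
$k=d$. Away from the edges of the boundary, the first two are locally of the
form $x_j<0$, which is the case $k=1$. For $k=1$ our procedures and
perturbations are all local, so the results apply when $\nu$ is supported away
from the edges. No logarithmic gap arises for any of the three groups.
\end{remark}

\section{Conclusion}\label{sec:conc}

We found the optimal exponent for one-sided inference on a boundary average when
coverage rests on monotonicity and boundedness. Conditional inference is rate
optimal exactly when there are at most three running variables. Two matters are
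left open.

\medskip\noindent\textbf{Logarithms and constants.} We have not removed the
logarithms for $k\in\{d-2,d-1\}$. The procedures are calibrated by Chebyshev's
inequality in order to establish rates, and we do not claim that they are
shorter than conditional CIs at usual sample sizes.

\medskip\noindent\textbf{Known error distributions.} The upper bounds cover
Gaussian errors. The proof of Theorem~\ref{thm:lower} tilts the distribution of
the outcome, which keeps a binary outcome binary but does not preserve
normality. It does not show that $\gamma$ is optimal when the errors are known
to be Gaussian with a known variance.

\appendix
\section{Lemmas and Proofs}

\subsection{Lemmas}

Lemmas~\ref{l:check}--\ref{l:haar} use the notation of
Section~\ref{sec:grids}. Unless stated otherwise, they hold for every
$P\in\mathcal P$ and every value of the pilots.

\begin{lemma}\label{l:check}
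Fix a grid with $\tau\le1$, and let $(Z,\hat Z)$ be $(D,\hat D)$ or
$(M,\hat M)$. Let $0<p\le1$ and $T\ge\tau/p^2$. If $Z\ge2T$, then
$P(\hat Z\le T)\le Kp$. If $Z\le T/2$, then $P(\hat Z>T)\le Kp$. The constant
$K$ does not depend on $p$, $T$ or the grid.
\end{lemma}

\begin{proof}
We have $\hat Z=U[V,V]$ and $Z=\|EV\|^2$, with $V=X-1$ or $V=(X-1,R)$. If
$\Gamma$ is the covariance operator of $V$, the Hoeffding decomposition gives
\[
\Var\hat Z=\frac4n\langle EV,\Gamma EV\rangle
+\frac{2}{n(n-1)}\|\Gamma\|_{\mathrm{HS}}^2 .
\]
The operator $\Gamma$ is dominated by the second moment operator of $X$, or of
$(X,R)$. An observation falls in at most one cell, so in the orthonormal basis
$|Q|^{-1/2}1_Q$ that operator is block diagonal. The block of $Q$ has size at
most two and trace at most $K\rho_Q/t$, where $\rho_Q$ is the value of $\rho$ on
$Q$. Hence
\[
\|\Gamma\|_{\mathrm{HS}}/n\le K\tau\|\rho\|\le K\tau(1+\sqrt Z)=:\tau',
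\qquad \Var\hat Z\le4(\tau'Z+\tau'^2).
\]
Put $Z^*=\max\{Z,T\}$. Then $\tau'/Z^*\le K(\tau/T+\tau/\sqrt T)\le Kp$. Either
event implies $|\hat Z-Z|\ge Z^*/2$, and Chebyshev's inequality applies.
\end{proof}

\begin{lemma}\label{l:lin}
Let $t\ge n^{-1/3}$, and let $\rho$ refer to the grid $(t;t,t)$. Then
\[
F^\circ+ES_t\le F(t)+\langle u_t,\rho-1\rangle+Kt\Big(1+\int\rho\Big),
\qquad \Var S_t\le Kt^2\int\rho ,
\]
and $\int\rho\le1+\sqrt{D(t;b,b')}$ for all $b,b'$. If $P\in\mathcal S(L)$ and
\eqref{eq:pilot} holds, then $|F^\circ+ES_t-F(0)|\le K(t+\xi^2)$,
$|F^\circ-F(0)|\le K\xi$, and $M=o(\xi^2)$ uniformly over all grids.
\end{lemma}

\begin{proof}
For $(s,w)\in Q^*$ and $w'\in Q$, \eqref{eq:mono} gives $f(s,w)\le f(-t,w')$.
Since $\nu$ and $\hat f$ are Lipschitz and $|r|\le1$, we get
$\nu(w)r(s,w)\le u_t(w')+Kt$. Averaging over $w'$ and then over $x$ gives
$ES_t\le\langle u_t,\rho\rangle+Kt\int\rho$. Also
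$F^\circ+\int u_t\le F(t)+Kt$. The variance is at most $K\int\rho/(nt)$, and
$1/(nt)\le t^2$. The number $\int\rho$ is the same for all grids at depth $t$,
so its bound follows from the Cauchy--Schwarz inequality. In the smooth case $r$
is $K$-Lipschitz, and $r$ and $g/\hat g-1$ are uniformly $o(\xi)$. The remaining
claims follow from the definitions and from
$ES_t=t^{-1}\int_{-3t}^{-2t}\!\int\nu r\,(g/\hat g)\,dw\,ds$.
\end{proof}

\begin{lemma}\label{l:env}
On every grid there is a step function $\eta\ge0$ with $\|\eta\|^2\le4M$ such
that $\inf_{Q^*}r\le\eta_Q$ and $\sup_{Q^*}r\ge-\eta_Q$ for all $Q$.
\end{lemma}

\begin{proof}
If $\rho_Q\ge1/2$, then $\psi_Q/\rho_Q$ is a weighted average of $r$ over $Q^*$,
and we take $\eta_Q=2|\psi_Q|$. Otherwise we take $\eta_Q=1\le2|\rho_Q-1|$.
\end{proof}

The next lemma is where monotonicity along the boundary is used. It is in the
spirit of the interpolation estimates for one-sided Lipschitz functions in
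\citet{nt92}. Let $e_j$ be the $j$th unit vector.

\begin{lemma}\label{l:one}
Let $u:\mathbb R^m\to\mathbb R$ be bounded and measurable with bounded support.
If $\delta>0$ and $u(w+\delta e_j)\ge u(w)-K_0\delta$ for all $w$, then
\[
\|u(\cdot+\delta e_j)-u\|^2\le8K_0\delta\,\|u\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\Phi(z)=z|z|$, so that
\[
\tfrac12(z-z')^2\le|\Phi(z)-\Phi(z')|\le|z-z'|(|z|+|z'|).
\]
Put $\tilde u=u(\cdot+\delta e_j)$. The function $\Phi(\tilde u)-\Phi(u)$ has
integral zero, so its $L^1$ norm is twice the integral of its negative part.
That part is at most $K_0\delta(|u|+|\tilde u|)$.
\end{proof}

By \eqref{eq:mono}, each $u_t$ satisfies the hypothesis for all $j\le\ell$ and
$\delta>0$, with $K_0\le K$. So does any nondecreasing $1$-Lipschitz function of
$u_t$ that vanishes at zero.

For a function $u$ supported in $W$, let $\omega_1(b)$ be the supremum of
$\|u(\cdot+z)-u\|$ over shifts $z$ of the first $m_1$ coordinates with
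$|z|_\infty\le b$. Define $\omega_2$ in the same way for the other coordinates.

\begin{lemma}\label{l:haar}
Let $\rho$ refer to the grid $(t;t,t)$, and let $m_1\ge1$. With sums over dyadic
$b,b'\in[t,1]$,
\begin{align}
|\langle u,\rho-1\rangle|&\le K\sum_b\omega_1(2b)\sqrt{D(t;b,t)},\label{eq:h1}\\
|\langle u,\rho-1\rangle|&\le K\sum_{b,b'}
\min\{\omega_1(2b),\omega_2(2b')\}\sqrt{D(t;b,b')}
\quad\text{if }m_1<m.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi_b$ average over dyadic intervals of length $b$ in the first $m_1$
coordinates, and set $\Pi_2=0$. The operators $\Delta_b=\Pi_b-\Pi_{2b}$ are
orthogonal projections on $L^2(W)$ with sum $\Pi_t$. By Jensen's inequality,
$\|\Delta_bu\|\le\|u-\Pi_{2b}u\|\le K\omega_1(2b)$ for $b<1$. The same bound
holds for $b=1$, because a shift of length $2$ moves $u$ off its support. Also
$\Pi_t(\rho-1)=\rho-1$ and
$\|\Delta_b(\rho-1)\|^2\le\|\Pi_b(\rho-1)\|^2=D(t;b,t)$. This gives
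\eqref{eq:h1}. For \eqref{eq:h2}, define $\Delta'_{b'}$ for the other
coordinates. These commute with the $\Delta_b$, and the same argument applies to
the projections $\Delta_b\Delta'_{b'}$.
\end{proof}

For the lower bounds we return to the original coordinates. Fix a nondegenerate
$P_0$, with design law $P_X$ and parameter $\theta_0$. Given functions $\zeta$
and $\varrho$ on the treated side, extended by zero, consider the measure
\begin{equation}\label{eq:tilt}
\big(1+\zeta(x)\big)\Big(1+\varrho(x)\frac{y-\fT(x)}{\sigma^2(x)}\Big)\,dP_0 .
\end{equation}
Call $(\zeta,\varrho)$ \emph{admissible} if $|\zeta|\le1/4$,
$|\varrho|\le c_0/2$, and $\fT+\varrho$ is continuous and nondecreasing. Since
$c_0\le\sigma^2\le\fT(1-\fT)$, the normalized measure \eqref{eq:tilt} is then a
model in $\mathcal P$. It has $y\in[0,1]$, treated regression function
$\fT+\varrho$, parameter $\theta_0+\int\nu\varrho$, and a design density within
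a factor of two of that of $P_0$.

\begin{lemma}\label{l:mix}
For each $n$, let $(\zeta,\varrho)$ be a random admissible pair with
$\int\nu\varrho\le-\varepsilon_n$ with probability tending to one. Put
$q=(1+\zeta)\varrho$, let primes denote an independent copy, and let
\[
Z=2n\int\big(\zeta\zeta'+qq'/\sigma^2\big)\,dP_X .
\]
If $\limsup_nEe^Z<1+(\beta-\alpha)^2$, then every honest CI has
$\len(\hat c;P_0)\ge\varepsilon_n$ for large $n$.

Suppose that $(\zeta,\varrho)$ is a sum of independent pairs
$(\zeta_B,\varrho_B)$ supported in fixed disjoint sets, and define $q_B$ and
$Z_B$ accordingly. If $E\zeta_B(x)=Eq_B(x)=0$ for all $x$ and $|Z_B|\le1$, then
$Ee^Z\le\exp(\sum_BEZ_B^2)$.
\end{lemma}

\begin{proof}
Consider a Poisson process whose intensity is $2n$ times \eqref{eq:tilt}. With
probability tending to one, uniformly over admissible pairs, it has at least $n$
points. Apply the CI to $n$ of them chosen at random, which form a sample from
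the normalized measure. Under the mixture over $(\zeta,\varrho)$, honesty shows
that $\hat c>\theta_0-\varepsilon_n$ has probability at most $\alpha+o(1)$.
Under the process with intensity $2nP_0$, the product of the likelihood ratios
of two pairs has mean $e^Z$. The $\chi^2$ divergence of the mixture is therefore
$Ee^Z-1$, and
\[
P_0(\theta_0-\hat c<\varepsilon_n)\le\alpha+(Ee^Z-1)^{1/2}+o(1)<\beta .
\]
For the second part, $Z=\sum_BZ_B$ has independent terms with mean zero, and
$e^z\le1+z+z^2$ for $|z|\le1$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a small relatively open piece $O$ of the boundary on which $\nu\ge c$. Let
$\epsilon$ be a small constant. The constants $K$ and $c$ below do not depend on
it. We give one construction for each term of \eqref{eq:gamma}. The second term
is below $1/3$ only if $k\ge4$, and the third only if $d\ge5$.

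\smallskip\noindent\emph{Step 1: flattening.} Let $h=n^{-1/3}$, and let
$\chi\ge0$ be a fixed Lipschitz bump centered in $O$. Take $\zeta=0$ and
$\varrho(x)=-\epsilon\chi(x)[h+\lambda'x]_+$. This function is
$K\epsilon$-Lipschitz, so the pair is admissible. We have
$\int\nu\varrho\le-c\epsilon h$ and $Z\le K\epsilon^2nh^3=K\epsilon^2$.
Lemma~\ref{l:mix} gives the bound $n^{-1/3}$, up to a constant.

\smallskip\noindent\emph{Step 2: spikes, for $k\ge4$.} Let $h=n^{-2/(k+3)}$. For
$z_B\in O$ put
\[
\varphi_B(x)=\Big[1+\min_{j>\ell}\frac{x_j-z_{B,j}}{h}\Big]_+ .
\]
This function is nondecreasing and $(1/h)$-Lipschitz. On the treated side,
$\lambda'(x-z_B)\le0$. Hence $\varphi_B\le1$ there, and $\varphi_B(x)>0$ implies
$|x_j-z_{B,j}|\le h/\lambda_j$ for all $j>\ell$. We can thus choose of order
$h^{-(k-1)}$ centers so that the supports are disjoint on the treated side. Each
support has volume at most $Kh^k$, and
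$ch^{k-1}\le\int\nu\varphi_B^2\le\int\nu\varphi_B\le Kh^{k-1}$.

Let the $I_B$ be independent Bernoulli variables with mean $h$, and put
\[
\zeta_B=\epsilon(I_B-h)\varphi_B,\qquad
\varrho_B=\zeta_B-\epsilon^2h(1-h)\varphi_B^2 .
\]
Then $\varrho$ is the nondecreasing function $\epsilon\sum_BI_B\varphi_B$ plus a
$K\epsilon$-Lipschitz function, so the pair is admissible. We have $E\zeta_B=0$
and $Eq_B=E\zeta_B^2-\epsilon^2h(1-h)\varphi_B^2=0$. Being a centered function
of $I_B$, $q_B$ equals $I_B-h$ times a nonrandom function bounded by
$K\epsilon$. Therefore
\[
|Z_B|\le K\epsilon^2nh^k|I_B-h||I'_B-h|\le1,\qquad
\sum_BEZ_B^2\le K\epsilon^4n^2h^{k+3}=K\epsilon^4 .
\]
The variable $\int\nu\varrho$ has mean at most $-c\epsilon^2h$ and variance at
most $Kh^k=o(h^2)$. Lemma~\ref{l:mix} gives the bound $n^{-2/(k+3)}$.

\smallskip\noindent\emph{Step 3: staircases, for $d\ge5$.} Let $a\to0$ with
$na^d\le1$, let $N\ge1$ be an integer, and put $h=a/N$. Define
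\[
G(z)=\sum_{j=1}^{4N}\Big(1-\frac{j}{4N}\Big)\frac{\sin2\pi jz}{\pi j},
\qquad H(z)=\frac1N\sum_{j=N+1}^{2N}\sin2\pi jz .
\]
The function $G$ is a Fej\'er mean of the sawtooth $\frac12-(z\bmod1)$. Thus
$|G|\le1/2$ and $-1\le G'\le4N$. Also $|H|\le1$, and by orthogonality
$\int_0^1GH=\kappa/N$ for some $\kappa\in[1/(8\pi),1/(2\pi)]$.

Choose of order $a^{-(d-1)}$ centers $z_B\in O$ that are $3a$ apart in the
maximum norm. Let
\[
\chi_B(x)=[1-|x-z_B|_\infty/a]_+,\qquad \phi(x)=[1+\lambda'x/h]_+,\qquad
\Theta_B(x)=v_B\cdot x/a+V_B ,
\]
where the $v_B$ are uniform on $[1,2]^d$, the $V_B$ are uniform on $[0,1]$, and
all are independent. On the treated side put
\[
\zeta_B=\epsilon\,\chi_B\,\phi\,H(\Theta_B),\qquad
\varrho_B=\epsilon a\,\chi_B\,G(\Theta_B)-\epsilon^2\kappa h\,\chi_B^2\,\phi .
\]
All partial derivatives of $\varrho$ lie in $[-K\epsilon,K\epsilon N]$ almost
everywhere, so the pair is admissible. For each $x$, $\Theta_B(x)$ is uniform
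modulo one. Hence $E\zeta_B=0$ and
\[
Eq_B=\epsilon^2a\chi_B^2\phi\,\kappa/N-\epsilon^2\kappa h\chi_B^2\phi=0 .
\]

Write $Z_B=Z_{B1}+Z_{B2}$ for the terms in $\zeta$ and in $q$. The support of
$\chi_B$ has volume at most $Ka^d$, and $|q_B|\le K\epsilon a$. So
$|Z_{B1}|\le K\epsilon^2na^d$ and $|Z_{B2}|\le K\epsilon^2na^{d+2}$. In
particular $|Z_B|\le1$, and $\sum_BEZ_{B2}^2\le K\epsilon^4n^2a^{d+5}$.

Next, $EZ_{B1}^2=4n^2\iint\mathcal K(x,\tilde x)^2\,dP_X(x)\,dP_X(\tilde x)$,
where $\mathcal K(x,\tilde x)=E\zeta_B(x)\zeta_B(\tilde x)$. Averaging over
$V_B$ first,
\[
|\mathcal K(x,\tilde x)|\le\frac{\epsilon^2}{2N^2}\sum_{j=N+1}^{2N}
\big|E\cos\big(2\pi j\,v_B\cdot(x-\tilde x)/a\big)\big| .
\]
The density of $v_B$ has $L^2$ norm one. By Plancherel's theorem, the $j$th
term, as a function of $\tilde x\in\mathbb R^d$, has $L^2$ norm at most
$(a/j)^{d/2}\le h^{d/2}$. Hence
$\int\mathcal K(x,\tilde x)^2\,d\tilde x\le\epsilon^4h^d/N^2$. Moreover,
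$\mathcal K$ vanishes unless $x$ is a treated point with $\chi_B\phi>0$, and
these points have volume at most $Kha^{d-1}$. Summing over $B$,
\begin{equation}\label{eq:stair}
\sum_BEZ_B^2\le K\epsilon^4\,n^2\big(h^{d+1}N^{-2}+a^{d+5}\big).
\end{equation}
Finally, $\int\nu\varrho$ has mean at most $-c\epsilon^2h$. Each of its
independent terms is at most $Ka^d$ in absolute value, so its variance is at
most $Ka^{d+1}$.

Take $a=n^{-2/(d+5)}$ and $N=\lceil a^{-4/(d+3)}\rceil$. Then $na^d\le1$ because
$d\ge5$. Also $n^2h^{d+1}N^{-2}=a^{-4}N^{-(d+3)}\le1$, so \eqref{eq:stair} is at
most $K\epsilon^4$. We have $h\asymp a^{(d+7)/(d+3)}$ and $a^{d+1}=o(h^2)$.
Lemma~\ref{l:mix} gives the third term of \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
A conditionally honest CI is honest, so Step 1 above gives the bound $n^{-1/3}$.
For the bound $n^{-1/d}$, take the bumps $\chi_B$ of Step 3 with $a=n^{-1/d}$.
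The support of each contains no $x_i$ with probability at least $c$, and these
events are negatively correlated. So, with probability tending to one, at least
a fixed fraction of the supports is empty. Given such a design, let
$\varrho=-\epsilon a\sum\chi_B$, with the sum over the empty supports. The pair
$(0,\varrho)$ is admissible, leaves the conditional law of the outcomes
unchanged, and lowers $\theta$ by at least $c\epsilon a$. Conditional honesty
gives $P_0(\theta_0-\hat c<c\epsilon a)\le\alpha+o(1)<\beta$.

For the upper bound, use the coordinates of Section~\ref{sec:grids}. Let $b$ be
$n^{-\gamma_0}$ rounded up to a dyadic number. For each dyadic cube $Q\subset W$
of side $b$, find the first $j\in\{1,\dots,1/b\}$ for which
$[-(j+1)b,-jb)\times Q$ contains an observation. Let $N_Q$ and $\bar y_Q$ be the
number of observations and the mean outcome in that cell, and let
$\nu_Q=\int_Q\nu$. Report
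\[
\sum_Q\nu_Q\bar y_Q-\Big(\alpha^{-1}\sum_Q\nu_Q^2/N_Q\Big)^{1/2},
\]
omitting the cubes with no such $j$. By \eqref{eq:mono} and $f\ge0$, the first
sum has conditional mean at most $F(0)$. Chebyshev's inequality gives
conditional coverage.

Under $\mathcal S(L)$, the first $j$ cells are all empty with probability at
most $\exp(-cjnb^d)\le e^{-cj}$. The expected size of the conditional bias is
therefore at most $Kb$. Given $j$, $N_Q$ is a binomial variable with mean at
least $cnb^d$, conditioned to be positive. Since $1/N_Q\le2/(N_Q+1)$, the mean
of $1/N_Q$ is at most $K/(nb^d)$. Thus
$E\sum_Q\nu_Q^2/N_Q\le K/(nb)\le Kb^2$, and Markov's inequality finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:cond} we may assume $d\ge4$. Then $d^2+d>14$, which is
equivalent to
$\frac2{d+4}+\frac1{d+5}>\frac{2(d+7)}{(d+3)(d+5)}$. For large $n$ we thus have
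\begin{equation}\label{eq:sizes}
n^{-1/3}\le h=o(a),\qquad \xi=o(a),\qquad
\xi^2\le\xi\sqrt a\,\log n\le h .
\end{equation}

We first deal with the checks. On the grid $(a;a,a)$, $\tau\le a^2$. In
Procedure~\ref{p1}, $\tau\le h$. On the remaining grids, $\tau\le1$ by
\eqref{eq:tau2} and \eqref{eq:tau3} below. Lemma~\ref{l:check} therefore applies
to every check, with $p$, $p/(j+1)^2$ or $(\log n)^{-4}$ in the role of $p$.
Procedure~\ref{p3} has at most $K(\log n)^3$ checks. If $P\in\mathcal S(L)$ and
\eqref{eq:pilot} holds, then $M=o(\xi^2)$, and all checks pass with probability
at least $1-Kp-o(1)$.

For a general $P\in\mathcal P$, suppose that the mean of some checked statistic
is at least twice its threshold. That check then passes with probability at most
$Kp+o(1)$, and if it fails we report a valid bound. In proving coverage we may
therefore assume that
\begin{equation}\label{eq:cert}
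\text{the mean of each checked statistic is at most twice its threshold.}
\end{equation}
Fix $p$ small. From now on $K$ may depend on $p$, but not on $\Lambda_0$ or
$\Lambda$. All coverage bounds are uniform over $P\in\mathcal P$ and over the
pilots. Reporting $0$ for small $n$ thus makes the CIs honest for every $n$.

\smallskip\noindent\emph{Procedure~\ref{p1}.} Let $\hat F$ be the statistic
before $\Lambda_0h$ is subtracted. Write $E[y_iX_i]=\bar f\rho$, where
$\bar f_Q$ is a weighted average of $f$ over $Q^*$, and $\bar f_Q=0$ if
$\rho_Q=0$. By \eqref{eq:mono}, $0\le\bar f_Q\le f(0,w)$ for $w\in Q$. Hence
\[
E\hat F=\int\bar\nu\bar f\,\{1-(1-\rho)^2\}\le F(0).
\]
The linear terms in the Hoeffding decomposition of $\hat F$ are the centered
averages of $\langle Y_i,2-\rho\rangle$ and
$-\langle\bar\nu\bar f\rho,X_i\rangle$. Each has variance at most
$K(nh)^{-1}\int\rho(1+\rho)^2$. The degenerate term has variance at most
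$Kn^{-2}E\langle Y_1,X_2\rangle^2\le K\tau^2\|\rho\|^2$. Since
$\|\rho-1\|_\infty\le(D/|Q|)^{1/2}$, and $D\le Kh$ by \eqref{eq:cert},
\[
\Var\hat F\le K\{(nh)^{-1}+\tau D^{3/2}+\tau^2(1+D)\}\le Kh^2 .
\]
Coverage follows for large $\Lambda_0$. In the smooth case
$E\hat F\ge F(0)-Kh-KD\ge F(0)-Kh$, which gives the bound on the length.

\smallskip\noindent\emph{Procedure~\ref{p2}.} If $F(0)\ge F^\circ+a$, the
reported bound is valid for all data. Assume then that $F(0)<F^\circ+a$, and put
$u=u_h$. We have $\int u\le F(0)-F^\circ+Kh\le Ka$. Apply Lemma~\ref{l:env} on
the grid $(a;a,a)$. For $w\in Q$, \eqref{eq:mono} gives
\[
r(-h,w)\ge\sup_{Q^*}r-Ka\ge-\eta_Q-Ka ,
\]
and $\|\eta\|\le Ka$ by \eqref{eq:cert}. So the negative part of $u$ has
integral at most $Ka$, and
\begin{equation}\label{eq:l1}
\|u\|_1\le Ka .
\end{equation}
Since $m_1\le\ell$, Lemma~\ref{l:one} yields $\omega_1(b)^2\le Kab$ for all $b$.
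By the choice of $h$, $nh^{(d+3)/2}\ge a/2$, so
\begin{equation}\label{eq:tau2}
\tau(h;2^jh,h)=2^{-jm_1/2}\big(nh^{(d+1)/2}\big)^{-1}\le2^{1-jm_1/2}\,h/a .
\end{equation}
Now \eqref{eq:h1} and \eqref{eq:cert} give
\[
|\langle u,\rho-1\rangle|\le
Kh\sum_{j=0}^{\log_2(1/h)}(j+1)^2\,2^{j(2-m_1)/4}+K\xi\sqrt a .
\]
This is at most $Kh$ if $m_1=3$, and at most $Kh(\log n)^3$ if $m_1=2$. By
Lemma~\ref{l:lin}, the inequality $F(h)\le F(0)$ and Chebyshev's inequality,
coverage holds for large $\Lambda_0$. In the smooth case, Lemma~\ref{l:lin} and
\eqref{eq:sizes} give $F(0)\le F^\circ+a$ and
$E(F^\circ+S_h-F(0))^2\le Kh^2$. This proves the bound on the length.

\smallskip\noindent\emph{Procedure~\ref{p3}.} Here $\gamma=2/(d+2)$, so
$n\ge t^{-(d+2)/2}$ for every $t\ge h$. On all grids used,
\begin{equation}\label{eq:tau3}
\tau(t;b,b')\le t^{d/2}\,b^{-1/2}\,b'^{-(d-2)/2}\le t^{3/2}(bb')^{-1/2}\le1 .
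\end{equation}
Let $t$ minimize $F(t)+2\Lambda t$ over dyadic $t\in[h,1]$, and put $u=u_t$.
This depth is not random. By minimality, rounding up, and boundedness of $F$,
\begin{equation}\label{eq:sun}
\int\nu(w)\{f(-t,w)-f(-t',w)\}\,dw\le K\Lambda t'
\qquad\text{for all }t'\in[t,4].
\end{equation}
We prove two estimates for $u$:
\begin{align}
\|u(\cdot+z)-u\|_1&\le K\Lambda\delta
&&\text{if }|z|_\infty\le\delta\text{ and }t\le\delta\le2,\label{eq:bv}\\
A^2\,\mathrm{Leb}\{|u|>A\}&\le K\Lambda t&&\text{for all }A>0.\label{eq:weak}
\end{align}

For \eqref{eq:bv}, the inequality $f(-t,w+z)\ge f(-t-\delta,w)$ gives
\[
u(w+z)-u(w)\ge-\nu(w)\{f(-t,w)-f(-t-\delta,w)\}-K\delta .
\]
If one of the two points is outside $W$, both values of $u$ are at most
$K\delta$ in absolute value, and the bound still holds. The left side has
integral zero and vanishes outside a set of measure two. So \eqref{eq:sun}
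implies \eqref{eq:bv}.

For \eqref{eq:weak}, take a dyadic $b\in[\sqrt t,1]$ and put
$t'=t/b\in[t,b]$. On the grid $(t';b,t')$,
\[
\tau=\big(n\,t'^{\,d/2}b^{1/2}\big)^{-1}\le t\,b^{(d-1)/2}\le t .
\]
By \eqref{eq:cert} and \eqref{eq:sizes}, the function $\eta$ of
Lemma~\ref{l:env} has $\|\eta\|^2\le K\Lambda t$. Extend it by zero outside $W$.
Let $w\in Q$. By \eqref{eq:mono}, $f\le f(-t,w)$ on the cell below $Q-be_1$, and
$f\ge f(-4t',w)$ on the cell below $Q+be_1$. If either box is outside $W$, then
$\nu(w)\le Kb$. In all cases, for a constant $K_1\ge\sup\nu$,
\[
|u(w)|\le K_1\{b+\eta(w-be_1)+\eta(w+be_1)\}
+\nu(w)\{f(-t,w)-f(-4t',w)\}.
\]
Since $|u|\le K_1$, we may assume $A\le K_1$. Let $b$ be the largest dyadic
number with $K_1b\le A/2$. If $b<\sqrt t$, then $A^2\le Kt$ and
\eqref{eq:weak} is immediate. Otherwise Markov's inequality and \eqref{eq:sun}
give
\[
\mathrm{Leb}\{|u|>A\}\le K\Lambda t/A^2+K\Lambda t'/A\le K\Lambda t/A^2 ,
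\]
which proves \eqref{eq:weak}.

Let $u^{(A)}$ be $u$ truncated to $[-A,A]$. Write $u$ as the sum of $u^{(t)}$
and of $u^{(2A)}-u^{(A)}$ over dyadic $A\ge t$. At most $K\log n$ of these
slices are nonzero. Each slice is a nondecreasing $1$-Lipschitz function of $u$.
It is bounded by $A$, and by \eqref{eq:weak} it has $L^1$ norm at most
$K\Lambda t/A$. (For the first slice take $A=t$.) By Lemma~\ref{l:one} and
\eqref{eq:bv}, its moduli satisfy
\[
\omega_1(2b)^2\le K\Lambda tb/A,\qquad \omega_2(2b')^2\le K\Lambda Ab' .
\]
The smaller of the two is at most their geometric mean $K\Lambda(tbb')^{1/2}$.
It is also at most four times the squared $L^2$ norm of the slice, and hence at
most $K\Lambda t$. Using $D\le M$, \eqref{eq:cert} and \eqref{eq:tau3}, the
square of each term of \eqref{eq:h2} is at most
\[
K\Lambda\{(\log n)^8t^2+t\xi^2\}\le K\Lambda(\log n)^8t^2 .
\]
Summing over $b$, $b'$ and the slices,
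\[
|\langle u,\rho-1\rangle|\le K(\log n)^7\Lambda^{1/2}t=o(\Lambda t).
\]
The check on the grid $(t;1,1)$ gives $\int\rho\le2$. By Lemma~\ref{l:lin},
$F^\circ+S_t\le F(t)+\Lambda t$ with probability tending to one. On this event
the reported bound is at most
\[
F(t)+2\Lambda t-2\Lambda h\le F(h)\le F(0),
\]
which proves coverage. In the smooth case, Lemma~\ref{l:lin}, Chebyshev's
inequality and a union bound show that, with probability tending to one,
$F^\circ+S_t+\Lambda t\ge F(0)$ for all dyadic $t\in[h,1]$. The excess length is
then at most $2\Lambda h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
For the lower bound, use Step 3 of the proof of Theorem~\ref{thm:lower} with
$N=1$ and $a=h=n^{-2/(d+1)}$. Then $na^d\le1$, \eqref{eq:stair} is at most
$K\epsilon^4$, and $a^{d+1}=o(h^2)$. The function $\varrho$ is
$K\epsilon$-Lipschitz, so the perturbed models satisfy the Lipschitz bound when
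$\epsilon$ is small. Lemma~\ref{l:mix} uses coverage only at those models.

For the upper bound, run Procedure~\ref{p2} with $m_1=m$, $\Lambda=\Lambda_0$,
and $h$ equal to $n^{-2/(d+1)}$ rounded up to a dyadic number. The inequality
$\frac2{d+4}+\frac1{d+5}>\frac2{d+1}$ is equivalent to $d^2-d>26$, so
\eqref{eq:sizes} holds for $d\ge6$. Now $\tau(h;2^jh,h)\le2^{-jm/2}$. The proof
of \eqref{eq:l1} did not use the value of $\ell$, and it gives
$\|u\|\le K\sqrt a$. Since $u$ is now $K$-Lipschitz,
$\omega_1(b)\le K\min\{b,\sqrt a\}$. By \eqref{eq:h1} and \eqref{eq:cert},
\[
|\langle u,\rho-1\rangle|\le
Kh\sum_{j\ge0}(j+1)^2\,2^{j(1-m/4)}+K\xi\sqrt a\,\log n\le Kh ,
\]
because $m\ge5$. The rest of the argument for Procedure~\ref{p2} is unchanged.
\end{proof}

\end{document}
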